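\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Mean Field Analysis of Randomly Divided Powers:\\ When Competition among Leaders Is Weakened Cooperation plus Noise}
\author{Claude}
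\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two leaders govern a mean field community in a linear-quadratic Stackelberg game. We compare the followers' cost under competition and cooperation when a large number of policy instruments is split equally, and uniformly at random, between the leaders. The coefficients and the followers' response are bounded independently of the dimension, and the followers may feed back on the leaders' dynamics and costs. For evenly matched leaders, such as mirror images, one spectral index decides whether the Nash game is well conditioned. When it is, for most divisions the followers' cost under competition is asymptotically their cost under cooperating leaders with halved stakes, plus an explicit nonnegative noise term. This gives a ranking in models driven only by isotropic shocks to the instruments, with feedback only through the followers' welfare. If the community never loses from earlier announcements, cooperation is then at least as good as competition up to a vanishing error, however the interests are aligned. The condition on the community cannot be dropped. We also decompose the cost for unevenly matched leaders under a norm condition, and solve an example in which redividing the instruments reverses the followers' preference.
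\end{abstract}

\section{Introduction}

Mean field games describe large populations of small agents who interact through their average behaviour. When a dominating player commits to a policy and anticipates the reaction of the population, one obtains a Stackelberg mean field game; see Bensoussan et al.\ \cite{BCY}, and \cite{SHW,WXZL} for linear-quadratic developments. With two dominating players a welfare question appears: is the population better served when its leaders compete, or when they cooperate?

Chu, Ng, Yam and Zheng \cite{CNYZ} posed this question and expressed both regimes through non-symmetric Riccati equations. Their comparison concerns scalar, symmetric leaders who are unaffected by the followers, together with small perturbations of that model. Its conditions describe how the interests of the three parties are aligned, and generic models are left open. Other comparisons of Nash and cooperative play, in differential games \cite{BZ} or in games with random payoffs \cite{QS}, measure the welfare of the players themselves.

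A two-leader model specifies both what each leader wants and which instruments each leader controls. In this article we separate the two. We fix the dynamics and the objectives, and split the $n$ instruments into two halves uniformly at random. Cooperation does not depend on the split, but competition does. For large $n$, under dimension-free bounds on the model, we obtain the following results.

First, we determine the followers' cost under competition, with feedback allowed in both the dynamics and the costs of the leaders (Theorem \ref{thm:main}). Suppose that the leaders are evenly matched and that a polarization index $\rho$ is below $1$. Then, for most divisions,
\begin{equation}\label{eq:intro}
J_1^{\cN}\approx J_1^{\cH}+\mathcal V,\qquad \mathcal V\ge0 .
\end{equation}
Here $J_1^{\cH}$ is the followers' cost under \emph{cooperating} leaders whose losses have been halved, and $\mathcal V$ is explicit. Thus the conflict between the leaders reaches the community only as noise. The threshold is sharp: as $\rho$ approaches or exceeds $1$, the Nash game becomes arbitrarily ill conditioned. Theorem \ref{thm:uneven} treats unevenly matched leaders under a stronger norm condition.

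Second, we compare the two cooperative regimes to which \eqref{eq:intro} reduces the question (Theorems \ref{thm:mono} and \ref{thm:rank}). Here we assume that the model is driven by isotropic shocks to the instruments, and that each leader combines an arbitrary partisan loss with some concern for the followers' welfare. Higher stakes benefit the followers for all such leaders, auxiliary states allowed, if and only if the community never loses from earlier announcements. For such communities, and in the range of \eqref{eq:intro}, most divisions make competition no better than cooperation up to a vanishing error. No alignment of interests is required.

The closest mathematical precedent for \eqref{eq:intro} is the theorem of LeJeune et al.\ \cite{LPJBT} that a random sketch acts as extra regularization plus extra variance. The threshold recalls May's stability criterion \cite{May} and the spectral radius formula of Haagerup and Larsen \cite{HL}, of which we use an operator-valued form. We also use the strong asymptotic freeness theorem of Fan, Sun and Wang \cite{FSW}, a coupling in the spirit of Collins and Male \cite{CM}, and Bolthausen's conditioning technique \cite{Bol}. Without feedback, the monotonicity in Theorem \ref{thm:mono} is related to Kalman's return difference inequality \cite{Kal}. That public information can harm a strategic population is known from Morris and Shin \cite{MS}.

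Section \ref{sec:setting} formulates the problem and Section \ref{sec:sol} constructs the solutions. The main theorems are in Section \ref{sec:compare}, an explicit example is in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes. Proofs are given in the appendices.

\section{Problem Setting}\label{sec:setting}

Fix $T>0$. Let $W$ and $W^1$ be Wiener processes, with $W$ of dimension $d\ge1$, and let $\eta,\eta_1$ be square-integrable, all four being independent. Let $(\mathcal F_t)$ be the augmented filtration of $\eta$ and $W$. The joint state $x$ of the leaders and the state $x_1\in\R^{n_1}$ of a representative follower satisfy
\begin{align*}
dx&=(Ax+Cz+Dv)\,dt+\sigma\,dW, & x(0)&=\eta,\\
dx_1&=(A_1x_1+B_1z+C_1x+E_1v_1)\,dt+\sigma_1dW^1, & x_1(0)&=\eta_1 .
\end{align*}
The vector $v$ of instruments belongs to the Hilbert space $\mathcal U$ of square-integrable $(\mathcal F_t)$-progressive processes in $\R^n$, where $n$ is even. With $Q_1,\bar Q_1\ge0$, the follower minimizes
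\begin{align*}
J_1=\E\Big[&\int_0^T\big(|x_1-F_1z-G_1x-M_1|_{Q_1}^2+|v_1|^2\big)dt\\
&+|x_1(T)-\bar F_1z(T)-\bar G_1x(T)-\bar M_1|^2_{\bar Q_1}\Big],
\end{align*}
and in equilibrium $z(t)=\E[x_1(t)\mid\mathcal F_t]$. Put $\mathbf x=(x,z)$ and
\[
\mathbf A=\begin{pmatrix}A&C\\C_1&A_1+B_1\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}0\\E_1E_1^\top\end{pmatrix},\quad
\mathbf D=\begin{pmatrix}D\\0\end{pmatrix},\quad
\boldsymbol\sigma=\begin{pmatrix}\sigma\\0\end{pmatrix},
\]
with $\mathbf N=Q_1(-G_1,\ I-F_1)$ and $\bar{\mathbf N}=\bar Q_1(-\bar G_1,\ I-\bar F_1)$. By the maximum principle, as in \cite[Section 3.1]{CNYZ}, the followers' equilibrium is described by
\begin{equation}\label{eq:fbsde}
\begin{aligned}
d\mathbf x&=(\mathbf A\mathbf x-\mathbf B\zeta+\mathbf Dv)\,dt+\boldsymbol\sigma\,dW,&\mathbf x(0)&=(\eta,\E\eta_1),\\
-d\zeta&=(A_1^\top\zeta+\mathbf N\mathbf x-Q_1M_1)\,dt-Z\,dW,&\zeta(T)&=\bar{\mathbf N}\mathbf x(T)-\bar Q_1\bar M_1 .
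\end{aligned}
\end{equation}

A \emph{loss} is a functional
\[
L(v)=\E\Big[\int_0^T|\mathbf L\,(\mathbf x(t),\zeta(t))-\mathbf m|^2dt+|\bar{\mathbf L}\mathbf x(T)-\bar{\mathbf m}|^2\Big]
\]
with constant matrices $\mathbf L,\bar{\mathbf L}$. We call the vectors $\mathbf m,\bar{\mathbf m},M_1,\bar M_1$ \emph{targets}. The deviation $x_1-z$ solves a system that does not involve $v$. Hence, as in the proof of \cite[Theorem 4.1]{CNYZ}, the equilibrium cost $J_1(v)$ is a constant plus the loss
\begin{align*}
L_1(v)=\E\Big[&\int_0^T\big(|(I-F_1)z-G_1x-M_1|_{Q_1}^2+|E_1^\top\zeta|^2\big)dt\\
&+|(I-\bar F_1)z(T)-\bar G_1x(T)-\bar M_1|^2_{\bar Q_1}\Big].
\end{align*}
The two leaders have arbitrary losses $L_\alpha$ and $L_\beta$.

\begin{assumption}\label{ass:bound}
The Riccati equation
\[
-\dot\Gamma=\Gamma\mathbf A+A_1^\top\Gamma-\Gamma\mathbf B\Gamma+\mathbf N,\qquad\Gamma(T)=\bar{\mathbf N},
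\]
has a solution on $[0,T]$. This solution and all coefficient matrices other than $\sigma,\sigma_1$, including those of $L_\alpha,L_\beta$, have spectral norm at most $\kappa$.
\end{assumption}

This assumption is in force throughout. It makes the response \eqref{eq:fbsde} to a given $v$ well posed. For $C=0$, solvability reduces to that of the usual Riccati equation of the followers' game. No bound is imposed on the dimensions, targets or initial states.

\begin{definition}[Division of Powers]
A \emph{division} is a symmetric orthogonal $n\times n$ matrix $U$ of trace zero. Leader $\gamma\in\{\alpha,\beta\}$ chooses $\Pi_\gamma v$, where $\Pi_\alpha=(I+U)/2$ and $\Pi_\beta=(I-U)/2$, and pays
\[
J_\gamma(v)=\|\Pi_\gamma v\|^2+L_\gamma(v).
\]
A \emph{random division} is $U=O\diag(I,-I)O^\top$ with $O$ Haar orthogonal. It is drawn and made public before the game. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $U$.
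\end{definition}

\begin{definition}[Nash Game]
A control $v^{\cN}\in\mathcal U$ is a Nash equilibrium if $J_\gamma(v^{\cN})\le J_\gamma(v^{\cN}+\Pi_\gamma u)$ for all $u\in\mathcal U$ and $\gamma=\alpha,\beta$.
\end{definition}

\begin{definition}[Pareto Games]
The Pareto solution and the \emph{half-stakes} solution are
\[
v^{\cP}=\argmin_v\big\{\|v\|^2+(L_\alpha+L_\beta)(v)\big\},\qquad
v^{\cH}=\argmin_v\big\{\|v\|^2+\tfrac12(L_\alpha+L_\beta)(v)\big\}.
\]
\end{definition}

We write $J_1^{\mathcal I}=J_1(v^{\mathcal I})$ for $\mathcal I=\cN,\cP,\cH$. After the control weights are normalized, the formulation of \cite{CNYZ} with equally many instruments per leader is included by taking $D$ block diagonal and $U=\diag(I,-I)$.

\section{Constructions of Solutions}\label{sec:sol}

\subsection{Response of the Followers}

Let $\K_s=L^2[s,T]$ and $\K_s^n=\K_s\otimes\R^n$. By martingale representation, each $v\in\mathcal U$ is uniquely of the form
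\[
v(t)=v_0(t)+\sum_{j=1}^d\int_0^tv_{s,j}(t)\,dW_j(s),
\]
where $v_0\in\K_0^n$ is $\mathcal F_0$-measurable and $v_{s,j}\in\K_s^n$ is $\mathcal F_s$-measurable. We call these the \emph{components} of $v$. They are the initial plan and its revisions announced at the dates $s$. We denote a generic component by $v_\xi$ and its date by $s$, and abbreviate It\^o's isometry as
\[
\|v\|^2=\E\|v_0\|^2+\sum_j\E\int_0^T\|v_{s,j}\|^2ds=:\int\|v_\xi\|^2\,\mu(d\xi).
\]
A bounded continuous family of deterministic operators $Y_s$ on $\K_s^n$ defines an operator $Y$ on $\mathcal U$ by $(Yv)_\xi=Y_sv_\xi$.

\begin{lemma}\label{lem:kernel}
Each loss $L$ has a matrix kernel $H(s;r,r')$, $s\le r,r'\le T$, defining operators $H_s\ge0$ on $\K_s^n$, with the following properties.
\begin{enumerate}
\item $L(v)=\ip{v}{Hv}+2\ip hv+L(0)$, where $h\in\mathcal U$ and $\|h\|^2\le\|H\|L(0)$.
\item The kernel is bounded and Lipschitz in $(s,r,r')$ in spectral norm, with constants depending only on $\kappa,T,\|\mathbf L\|,\|\bar{\mathbf L}\|$. Its derivative $\dot H=\partial_sH$ is a finite sum of products of a continuous matrix function of $(s,r)$ and one of $(s,r')$.
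\item If $\sigma=D$, $\eta=0$, $\E\eta_1=0$ and the targets vanish, then
\[
L(v)=\E\ip{v_0}{H_0v_0}+\sum_{j=1}^n\E\int_0^T\ip{v_{s,j}+\delta_se_j}{H_s(v_{s,j}+\delta_se_j)}\,ds,
\]
where $\delta_s$ is the point mass at $s$ and $(e_j)$ is the standard basis.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:sol}. The kernel depends on $s$ because the followers begin to react as soon as a plan is announced.

\subsection{Optimal Controls for the Leaders}

Use superscripts $\alpha,\beta,1$ for the objects attached to the three losses. Put
\[
H^\pm=\tfrac12(H^\alpha\pm H^\beta),\quad h^\pm=\tfrac12(h^\alpha\pm h^\beta),\quad R=(I+H^+)^{-1},\quad X=H^-R .
\]
The cooperative problems are strictly convex, with solutions $v^{\cH}=-Rh^+$ and $v^{\cP}=-2(I+2H^+)^{-1}h^+$.

Each leader's own problem is also convex. So $v$ is a Nash equilibrium exactly when $\Pi_\gamma(v+H^\gamma v+h^\gamma)=0$ for both $\gamma$, that is, when
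\[
\mathcal M_Uv=-h^+-Uh^-,\qquad\mathcal M_U:=I+H^++UH^-=(I+UX)R^{-1}.
\]
Define $a=H^-v^{\cH}+h^-$ and $b=R(H^1v^{\cH}+h^1)$, neither of which depends on $U$. Substitution shows that the Nash equilibria are precisely the controls
\begin{equation}\label{eq:nash}
v^{\cN}=v^{\cH}-Rc\quad\text{with}\quad(I+UX)c=Ua,
\end{equation}
and that
\begin{equation}\label{eq:expand}
J_1^{\cN}-J_1^{\cH}=-2\ip bc+\ip c{RH^1Rc}.
\end{equation}

\section{Cooperation versus Competition}\label{sec:compare}

\subsection{Cost of the Followers under Competition}

View an operator $Y$ on $\K_s^n$ as an $n\times n$ matrix of operators $Y_{ij}$ on $\K_s$, and put $\tr_nY=\frac1n\sum_iY_{ii}$. An operator $B$ on $\K_s$ is identified with $B\otimes I$, which commutes with every division. Define the completely positive map
\[
\Phi_s(B)=\tr_n(X_s^*BX_s).
\]
Its spectral radius is $\spr\Phi_s=\lim_k\|\Phi_s^k(I)\|^{1/k}$.

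\begin{definition}
The \emph{bias} and the \emph{polarization index} of a model are
\[
\mathfrak b=\max_{0\le s\le T}\|\tr_nX_s\|,\qquad\rho=\max_{0\le s\le T}\spr\Phi_s .
\]
\end{definition}

We say that the leaders are \emph{evenly matched} when $\mathfrak b$ is small. This does not require their interests to be close, as two classes of examples show.
\begin{itemize}
\item \emph{Mirror images.} If conjugation by an orthogonal matrix exchanges $H^\alpha$ and $H^\beta$, it sends $X$ to $-X$, so $\mathfrak b=0$. This covers the symmetric model of \cite{CNYZ}, the same model with symmetric feedback, and direct sums of such models.
\item \emph{Many issues with random sides.} Take a direct sum of $m$ arbitrary models with boundedly many instruments each. In each summand, let an independent fair coin decide which leader holds which loss. Then $\tr_nX_s$ is an average of bounded terms with independent signs. Chebyshev's inequality and the uniform approximations in Appendix \ref{app:rm} give $\mathfrak b\to0$ in probability as $m\to\infty$.
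\end{itemize}
Note also that $\rho\le\max_s\|H_s^-\|^2$, however large the common part $H^+$ may be.

For $\rho<1$, define the \emph{noise cost}
\begin{equation}\label{eq:V}
\mathcal V=\int\ip{a_\xi}{B_sa_\xi}\,\mu(d\xi)\ge0,\qquad B_s=\sum_{k\ge0}\Phi_s^k\big(\tr_n(R_sH^1_sR_s)\big).
\end{equation}
Errors are measured against the total loss under inaction, $\Lambda=L_\alpha(0)+L_\beta(0)+L_1(0)$.

\begin{theorem}\label{thm:main}
Fix $\kappa$, $T$ and $\epsilon>0$.
\begin{enumerate}
\item For every $\rho_0<1$ there are $K$ and $n_*$ such that the following holds in every model with $\rho\le\rho_0$, $n\ge n_*$ and $\mathfrak b\le1/n_*$. With $\mathbf P$-probability at least $1-\epsilon$, we have $\|\mathcal M_U^{-1}\|\le K$, the Nash equilibrium exists and is unique, and
\[
\big|J_1^{\cN}-J_1^{\cH}-\mathcal V\big|\le\epsilon\Lambda .
\]
\item For every $K$ there are $\rho_0<1$ and $n_*$ such that the following holds in every model with $\rho\ge\rho_0$, $n\ge n_*$ and $\mathfrak b\le1/n_*$. With $\mathbf P$-probability at least $1-\epsilon$, the operator $\mathcal M_U$ has no inverse of norm at most $K$.
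\end{enumerate}
\end{theorem}

By Statement 2, the formula covers the whole range in which competition between evenly matched leaders is well conditioned uniformly in the dimension. In that range, up to the stated error, the followers' preference is decided by the sign of
\[
J_1^{\cH}-J_1^{\cP}+\mathcal V .
\]
This number is computed from two convex control problems and a linear equation, without solving the Nash game.

The proof uses only that $L_1$ is a loss with bounded coefficients. The same half-stakes solution therefore serves for any such observer, which is why we call $v^{\cN}-v^{\cH}$ noise.

\subsection{Comparison in Shock-Driven Models}

It remains to compare $J_1^{\cH}$ with $J_1^{\cP}$. We do so in the following class.

\begin{assumption}\label{ass:shock}
\begin{enumerate}
\item $C=0$, $\sigma=D$, $\eta=0$, $\E\eta_1=0$, and all targets vanish.
\item $L_\gamma=L_\gamma^0+\theta_\gamma L_1$ for $\gamma=\alpha,\beta$, where $\theta_\gamma\ge0$ and $L^0_\gamma$ is a loss involving only $x$.
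\end{enumerate}
\end{assumption}

The partisan losses $L^0_\alpha,L^0_\beta$ need have no relation to each other or to $L_1$. When $\theta_\gamma>0$, the followers' anticipations feed back into the decisions of leader $\gamma$.

\begin{definition}
The community \emph{values notice} if $\ip u{H_s^1u}\le\ip u{H^1_{s'}u}$ whenever $s\le s'$ and $u\in\K_{s'}^n$, extended by zero.
\end{definition}

In words, announcing a given plan earlier never raises the followers' equilibrium cost. This holds, for instance, if $C=0$, $B_1=0$, $F_1^\top\mathbf N=0$ and $\bar F_1^\top\bar{\mathbf N}=0$. In that case the homogeneous form of \eqref{eq:fbsde} is the optimality system of a planner who minimizes $L_1$, and a planner informed at $s$ can remain idle until $s'$. For interacting followers in general, the property is an assumption.

\begin{theorem}\label{thm:mono}
Let Assumption \ref{ass:shock} hold, with $n$ arbitrary.
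\begin{enumerate}
\item If the community values notice, then
\[
J_1^{\cH}-J_1^{\cP}\ge\Delta:=\frac{\Tr(H_0^1H_0^+)}{(1+2\|H_0^+\|)^2}\ge0 .
\]
\item If it does not, one can add finitely many leader states that do not enter the followers' problem, and choose a common loss $L_\alpha=L_\beta$ satisfying Assumption \ref{ass:shock}, so that $J_1^{\cN}=J_1^{\cH}<J_1^{\cP}$ for every division. The new model may have a larger $\kappa$.
\end{enumerate}
\end{theorem}

Combining the two theorems gives a ranking. Its error is proportional to the dimension $n_1$ of the follower, so it is informative even for scalar followers.

\begin{theorem}\label{thm:rank}
Fix $\kappa$, $T$, $\rho_0<1$ and $\epsilon>0$. There is $n_*$ with the following property. Suppose that Assumption \ref{ass:shock} holds, the community values notice, $\rho\le\rho_0$, $n\ge n_*$ and $\mathfrak b\le1/n_*$. Then, with $\mathbf P$-probability at least $1-\epsilon$, there is a unique Nash equilibrium and
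\[
J_1^{\cN}-J_1^{\cP}\ge\Delta-\epsilon n_1 .
\]
\end{theorem}

The number $\Delta$ vanishes only if $H_0^1H_0^+=0$. It measures how far the leaders care about the same instruments as the followers, whatever they wish to do with them. Along any sequence of such models with $n\to\infty$, $\mathfrak b\to0$ and $\Delta/n_1$ bounded away from zero, cooperation is strictly better with probability tending to one.

\subsection{Unevenly Matched Leaders}

When the bias is not small, the weights $\frac12,\frac12$ are replaced by two operators that act on time alone and sum to the identity.

\begin{theorem}\label{thm:uneven}
Fix $\kappa$, $T$, $\varrho<1$ and $\epsilon>0$, and suppose that $\max_s\|X_s\|\le\varrho$. For each $s$ there is a unique operator $\Omega_s$ on $\K_s$ with $\|\Omega_s\|<1$ and
\begin{equation}\label{eq:Omega}
\tr_n\big[(X_s+\Omega_s)(I+\Omega_sX_s)^{-1}\big]=0 .
\end{equation}
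Let $v^\Omega$ be the unique solution of
\[
v+\tfrac12(I+\Omega)(H^\alpha v+h^\alpha)+\tfrac12(I-\Omega)(H^\beta v+h^\beta)=0 .
\]
Every division has a unique Nash equilibrium. If $n\ge n_*(\kappa,T,\varrho,\epsilon)$, then with $\mathbf P$-probability at least $1-\epsilon$,
\[
\big|J_1^{\cN}-J_1(v^\Omega)-\mathcal V^\Omega\big|\le\epsilon\Lambda ,
\]
where $\mathcal V^\Omega\ge0$ is given by \eqref{eq:VOmega} and does not depend on $U$.
\end{theorem}

The four theorems are proved in Appendix \ref{app:compare}.

\section{An Explicit Example}\label{sec:example}

Take $m$ independent sectors, so that $n=2m$. In each sector the states are scalar and start at zero, with $dx_\gamma=v_\gamma dt+dW_\gamma$ and $dx_1=v_1dt$. Put $x_\pm=(x_\alpha\pm x_\beta)/\sqrt2$. There are no terminal costs. The running losses of the two leaders and the running cost of the follower are, respectively,
\[
(x_\alpha-gx_\beta-fz)^2,\qquad(x_\beta-gx_\alpha-fz)^2,\qquad(x_1-Fz-x_+)^2+v_1^2 .
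\]
Let $0<g<1$, $F<1$ and $0\le f<(1-g)(1-F)/\sqrt2$. The leaders are mirror images, so $\mathfrak b=0$. Assumption \ref{ass:bound} holds uniformly in $m$, and $\Lambda=O(m)$. The followers interact through $F$ and feed back through $f$; we use only Theorem \ref{thm:main}.

Put $\tau=T-s$ and $\omega_j=(j-\frac12)\pi/\tau$. Expand controls in $\sqrt{2/\tau}\cos\omega_j(t-s)$ and states in $\sqrt{2/\tau}\sin\omega_j(t-s)$. A unit shock at $s$ acts as a control with all coefficients equal to $\sqrt{2/\tau}$. The response solves
\[
-\ddot z+(1-F)z=x_+,\qquad z(s)=\dot z(T)=0 .
\]
At frequency $\omega$ we thus have $z=x_+/(\omega^2+1-F)$, and the follower pays $\omega^2(\omega^2+1)z^2$. In the basis $(+,-)$,
\[
H^+=\frac1{\omega^2}\begin{pmatrix}p^2&0\\0&q^2\end{pmatrix},\qquad
H^-=\frac{pq}{\omega^2}\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
where $p=\frac{1-g}{\sqrt2}-\frac f{\omega^2+1-F}$ and $q=\frac{1+g}{\sqrt2}$ satisfy $0<p<q$. Define
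\[
\mathcal J[\phi]=\int_0^T\frac2\tau\sum_{j\ge1}\frac{\omega_j^4(\omega_j^2+1)}{(\omega_j^2+1-F)^2}\,\phi(\omega_j)\,d\tau .
\]
Under the original division, in which leader $\gamma$ holds every $v_\gamma$, we have $UH^-=pq\,\omega^{-2}I$. Therefore
\[
\frac{J_1^{\cN}}m=\mathcal J\big[(\omega^2+p^2+pq)^{-2}\big]<\mathcal J\big[(\omega^2+2p^2)^{-2}\big]=\frac{J_1^{\cP}}m,
\]
and the followers prefer competition at every horizon.

For a random division, $\Phi_s^k(I)$ is diagonal with entries $r(\omega_j)^k$, where
\[
r(\omega)=\frac{p^2q^2}2\Big(\frac1{(\omega^2+p^2)^2}+\frac1{(\omega^2+q^2)^2}\Big).
\]
Hence $\rho=\max_{\omega\ge\pi/(2T)}r(\omega)$. Since $r(\infty)=0$ and $r(0)>1$, the condition $\rho<1$ means $T<T_c$ for a finite critical horizon $T_c$. For $f=0$ and $g=\frac12$, one finds $T_c\approx4.11$.

In \eqref{eq:V}, the two shocks of a sector contribute $4r/\tau$ to $\sum\|a_\xi\|^2$ at each frequency. The corresponding entry of $B_s$ is
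\[
\frac{\omega^4(\omega^2+1)}{2(1-r)(\omega^2+1-F)^2(\omega^2+p^2)^2}.
\]
Also $J_1^{\cH}/m=\mathcal J[(\omega^2+p^2)^{-2}]$. For $T<T_c$, Theorem \ref{thm:main} therefore gives, in probability as $m\to\infty$,
\[
\frac{J_1^{\cN}}m\longrightarrow\mathcal J\Big[\frac1{(\omega^2+p^2)^2(1-r)}\Big]>\frac{J_1^{\cP}}m .
\]
No objective has changed, yet the preference is reversed for most divisions. The limit diverges as $T\uparrow T_c$, because $1-r(\pi/2\tau)=O(T_c-\tau)$.

\section{Conclusion}\label{sec:conclusion}

With many randomly divided instruments, well-conditioned competition between evenly matched leaders is cooperation at half stakes plus noise. In the shock-driven class, a community that values notice therefore has asymptotically nothing to gain from it, however the interests are aligned. In that setting, a non-negligible advantage of competition requires an exceptional division of powers, such as the original division in Section \ref{sec:example}.

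We have not obtained a rate for $n_*$, a general ranking for unevenly matched leaders, or a description of the equilibria beyond the threshold $\rho=1$.

\begin{appendices}

\section{Proofs in Section \ref{sec:sol}}\label{app:sol}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Put $\varphi=\zeta-\Gamma\mathbf x$. By It\^o's formula, \eqref{eq:fbsde} is equivalent to the decoupled system
\begin{align*}
-d\varphi&=\big((A_1^\top-\Gamma\mathbf B)\varphi+\Gamma\mathbf Dv-Q_1M_1\big)dt-Z'dW,\qquad\varphi(T)=-\bar Q_1\bar M_1,\\
d\mathbf x&=\big((\mathbf A-\mathbf B\Gamma)\mathbf x-\mathbf B\varphi+\mathbf Dv\big)dt+\boldsymbol\sigma\,dW .
\end{align*}
It has a unique solution, which is affine in $v$. Let $\Theta(t,r)$ and $\Psi(t,r)$ be the transition matrices of $\mathbf A-\mathbf B\Gamma$ and $-(A_1^\top-\Gamma\mathbf B)$, and put $p(t,r)=\Psi(t,r)\Gamma(r)\mathbf D$.

The linear part of $\varphi(t)$ is $\E[\int_t^Tp(t,r)v(r)\,dr\mid\mathcal F_t]$. By the stochastic Fubini theorem, the linear part of $(\mathbf x,\zeta)$ has components $\int_s^Tk(s;t,r)v_\xi(r)\,dr$, where
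\begin{align*}
k_{\mathbf x}(s;t,r)&=\mathbf 1_{r\le t}\Theta(t,r)\mathbf D-\int_s^{t\wedge r}\Theta(t,u)\mathbf Bp(u,r)\,du,\\
k(s;t,r)&=\big(k_{\mathbf x},\ \Gamma(t)k_{\mathbf x}+\mathbf 1_{t<r}\,p(t,r)\big).
\end{align*}
It\^o's isometry gives the expansion in Statement 1, with
\begin{equation}\label{eq:H}
H(s;r,r')=\int_s^Tk(s;t,r)^\top\mathbf L^\top\mathbf L\,k(s;t,r')\,dt+k_{\mathbf x}(s;T,r)^\top\bar{\mathbf L}^\top\bar{\mathbf L}\,k_{\mathbf x}(s;T,r').
\end{equation}
The bound on $h$ follows from $L\ge0$.

The kernel $k$ is bounded. Moving $r$ by $\delta$ changes it by $O(\delta)$, except for $t$ in an interval of length $\delta$. Moreover,
\[
\partial_sk_{\mathbf x}=\Theta(t,s)\mathbf Bp(s,r),\qquad k(s;s,r)=(0,p(s,r))\quad(r>s).
\]
Inserting these facts into \eqref{eq:H} proves Statement 2. Under the conditions of Statement 3, the solution for $v=0$ has $\varphi=0$ and components $k(s;t,s)e_j$, which proves that statement.
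\end{proof}

\section{Random Matrix Estimates}\label{app:rm}

Rescale time to identify $\K_s$ unitarily with $\K=L^2[0,1]$. We complexify when taking spectra. Let $P_r$ be the projection onto functions constant on each of $r$ equal intervals. Call an operator $Y$ on $\K\otimes\R^n$ \emph{$M$-regular} if
\[
\|Y\|\le M\quad\text{and}\quad\|Y-P_rYP_r\|\le M/r\ \text{ for all }r .
\]
If $Y,Y'$ are regular and $Z$ is bounded, then $Y^*$, $\tr_nY$, $Y+Y'$ and $YZY'$ are regular, with constants independent of $n$.

By Lemma \ref{lem:kernel}, $H_s^\pm$ and $H_s^1$ are regular, Lipschitz in $s$, and zero at $s=T$. Since $R=I-RH^+=I-H^+R$, the same holds for $X_s$ and $R_sH_s^1R_s$. All these constants depend only on $\kappa$ and $T$.

In this appendix $U$ is a random division. The given operators and vectors are real and deterministic, and depend on $n$. Limits of random quantities are in probability as $n\to\infty$.

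\begin{lemma}\label{lem:iso}
Let $k\ge0$, let $Y_1,\dots,Y_k$ be $M$-regular with $\|\tr_nY_i\|\to0$, and let $a,b$ be bounded vectors. Then $\ip b{UY_kU\cdots Y_1Ua}\to0$.
\end{lemma}

\begin{proof}
First take $\K=\R$. If $y$ is a uniform unit vector in a subspace of bounded codimension, a second moment computation gives
\begin{equation}\label{eq:sphere}
\ip uy\to0,\qquad\ip y{Yy}-\tr_nY\to0,
\end{equation}
uniformly over bounded vectors $u$ and matrices $Y$.

Put $w_0=a$ and $w_{i+1}=Y_{i+1}Uw_i$. We reveal $U$ in steps. Before step $i$, we know $w_i$ and the restriction of $U$ to an invariant subspace $V_i$ of dimension $2i$. The conditional law of $U$ on $V_i^\perp$ is invariant under orthogonal conjugation. Start with $V_0=0$, and assume inductively that the projection of $w_i$ on $V_i$ tends to zero.

Write $w_i=te+o(1)$, with $t$ bounded and $e\in V_i^\perp$ a known unit vector. Reveal
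\[
Ue=\ip e{Ue}e+t'y,\qquad t'\ge0 .
\]
Here $y$ is conditionally uniform on the unit sphere of $(V_i+\R e)^\perp$. The trace of $U$ on $V_i^\perp$ has modulus at most $2i$, so invariance and \eqref{eq:sphere} give $\ip e{Ue}\to0$. Hence $Uw_i=ty+o(1)$.

For large $n$ we have $t'>0$ almost surely. Then $V_{i+1}=V_i+\R e+\R y$ is invariant under $U$, and the conditional law on its complement remains conjugation invariant. By \eqref{eq:sphere}, the projection of $Y_{i+1}y$ on $V_{i+1}$ tends to zero, which continues the induction. At step $k$, \eqref{eq:sphere} gives $\ip b{Uw_k}\to0$.

For general $\K$ and $k\ge1$, replace each $Y_i$ by $P_rY_iP_r$, at a cost $O(1/r)$. Expanding in a basis of the range of $P_r$ gives finitely many terms of the form just treated. For $k=0$, expand $a$ and $b$ in an orthonormal basis of $\K$. This gives $\mathbf E|\ip b{Ua}|\le o(1)\sum_l|a_l||b_l|=o(1)$.
\end{proof}

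We use the following theorem of \cite[Section 4.2]{FSW}. Let $\mathsf W_n$ be a GOE matrix with off-diagonal variance $1/n$, and let $\mathsf A_n$ be a tuple of fixed length of uniformly bounded deterministic matrices. Let $\mathsf s$ be a standard semicircular element, free from $\mathsf A_n$ in a space with a faithful trace. Then, for every fixed self-adjoint $*$-polynomial $\mathsf p$ and $\delta>0$, almost surely for all large $n$,
\begin{equation}\label{eq:FSW}
\operatorname{spec}\mathsf p(\mathsf W_n,\mathsf A_n)\subset\operatorname{spec}\mathsf p(\mathsf s,\mathsf A_n)+(-\delta,\delta).
\end{equation}

\begin{proposition}\label{prop:rm}
Let $X$ be $M$-regular with $\|\tr_nX\|\to0$. Suppose that $\Phi(B)=\tr_n(X^*BX)$ satisfies $\spr\Phi\le\rho_0<1$.
\begin{enumerate}
\item There is $K=K(M,\rho_0)$ such that $\mathbf P(\|(I+UX)^{-1}\|\le K)\to1$.
\item Let $a,b$ be bounded, let $c=(I+UX)^{-1}Ua$, and let $Y$ be $M$-regular or equal to $I$. Then
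\[
\ip bc\to0,\qquad\ip c{Yc}-\sum_{k\ge0}\ip a{\Phi^k(\tr_nY)a}\to0 .
\]
\item If $\spr\Phi=\rho_0$, then with probability tending to one there is $c$ with $\|(I+UX)c\|=1$ and $\|c\|^2\ge\frac1{2(1-\rho_0)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\underline{\textit{Step 1: uniform decay.}}
Put $\Phi'(B)=\tr_n(XBX^*)$. Replacing $X$ by $P_rXP_r$ changes $\Phi$ and $\Phi'$ by $O(1/r)$ in norm, and places them in a finite-dimensional space independent of $n$. Thus the maps arising from all $M$-regular $X$ form a totally bounded set of compact operators.

The spectral radius is continuous at compact operators \cite{New}. The two truncated maps are Hilbert--Schmidt adjoints, so $\spr\Phi'=\spr\Phi$. By compactness, the resolvents of all our maps are uniformly bounded on the circle of radius $\rho_1=(1+\rho_0)/2$. Cauchy's formula gives
\begin{equation}\label{eq:decay}
\|\Phi^k\|+\|\Phi'^k\|\le C(M,\rho_0)\,\rho_1^k .
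\end{equation}

Fix $k$ making the right side at most $1/8$, and put $\hat X=P_r(X-\tr_nX)P_r$. For large $r$ and $n$, we have $\|\hat X\|\le2M$, and the maps associated with $\hat X$ satisfy $\|\hat\Phi^k\|,\|\hat\Phi'^k\|\le1/4$. Also $\tr_n\hat X=0$ and $\|X-\hat X\|\le M/r+o(1)$. Statement 1 therefore follows once we bound $(I+U\hat X)^{-1}$, for each fixed large $r$, by a constant independent of $r$.

\underline{\textit{Step 2: the free model.}}
Realize $\mathsf s$ and the $n\times n$ matrices in their reduced free product $\mathcal A_n$, acting on the space of alternating words. Let $q$ project onto the words that begin with a centered function of $\mathsf s$, and put $q'=1-q$. Let $\tau$ be the semicircle law. The definition of the free product action gives
\begin{equation}\label{eq:free}
q'g(\mathsf s)q'=\tau(g)q',\qquad qYq=(\tr_nY)q,
\end{equation}
for continuous $g$ and any operator $Y$ on $\operatorname{ran}P_r\otimes\R^n$.

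Let $\chi$ be even and continuous, with $0\le\chi\le1$ and $\chi=1$ near zero. Then $f=(1-\chi^2)\operatorname{sign}$ is continuous, with $\tau(f)=0$ and $\tau(f^2)\le1$. Put $\mathsf T=f(\mathsf s)\hat X$. By \eqref{eq:free}, $q\hat Xq=0$ and $q'f(\mathsf s)q'=0$, so $q'\mathsf Tq=0$. Thus $\mathsf T$ is block triangular, with diagonal blocks
\[
\mathsf T_1=f(\mathsf s)q'\hat Xq,\qquad\mathsf T_2=q'f(\mathsf s)q\hat X .
\]
For an operator $B$ on $\operatorname{ran}P_r$, \eqref{eq:free} yields
\[
\mathsf T_1^*B\mathsf T_1=\tau(f^2)\hat\Phi(B)q,\qquad\mathsf T_2B\mathsf T_2^*=\tau(f^2)\hat\Phi'(B)q' .
\]
Iterating gives $\|\mathsf T_i^k\|\le1/2$. Hence $\|(I+\mathsf T)^{-1}\|\le K_1$, where $K_1$ depends only on $M$ and $k$.

This inverse preserves $\operatorname{ran}q$, so $q\hat X(I+\mathsf T)^{-1}q=0$. Since $\|\chi(\mathsf s)q'\|^2=\tau(\chi^2)$, we obtain
\[
\|\chi(\mathsf s)\hat X(I+\mathsf T)^{-1}\chi(\mathsf s)\|\le4MK_1\,\tau(\chi^2)^{1/2}.
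\]
Choose $\chi$ so that the right side is at most $1/4$.

\underline{\textit{Step 3: transfer.}}
Let $\mathsf A_n$ consist of the $r^2$ matrix blocks of $\hat X$. Apply \eqref{eq:FSW} to $\mathsf p^*\mathsf p$ for a countable dense set of polynomials. Almost surely, for every $*$-polynomial $\mathsf p$,
\[
\limsup_n\|\mathsf p(\mathsf W_n,\mathsf A_n)\|\le\limsup_n\|\mathsf p(\mathsf s,\mathsf A_n)\| .
\]
So $(\mathsf s,\mathsf A_n)_n\mapsto(\mathsf W_n,\mathsf A_n)_n$ extends to a unital $*$-homomorphism from a $C^*$-subalgebra of $\prod\mathcal A_n/\bigoplus\mathcal A_n$ to $\prod M_n(\mathbb C)/\bigoplus M_n(\mathbb C)$. It is contractive on $r\times r$ matrices, and it respects inverses and continuous functional calculus. Consequently, for large $n$, the inverse $G=(I+f(\mathsf W_n)\hat X)^{-1}$ exists, and with $\chi_n=\chi(\mathsf W_n)$,
\[
\|G\|\le2K_1,\qquad\|\chi_n\hat XG\chi_n\|\le1/2 .
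\]

Realize $U$ as $+1$ on the upper half of the eigenvectors of $\mathsf W_n$ and $-1$ on the lower half. The middle eigenvalues tend to zero, so $U=f(\mathsf W_n)+\chi_nU\chi_n$ for large $n$. Woodbury's identity gives
\[
(I+U\hat X)^{-1}=G-G\chi_nU\,(I+\chi_n\hat XG\chi_nU)^{-1}\chi_n\hat XG .
\]
Its norm is at most $2K_1+16MK_1^2$. This proves Statement 1.

\underline{\textit{Step 4: moments.}}
Put $c_k=(UX)^kUa$. Lemma \ref{lem:iso} gives $\ip b{c_k}\to0$. It also allows us to replace $Y$ by $B=\tr_nY$ in $\ip{c_j}{Yc_k}$. Since $UBU=B$, for $j,k\ge1$ we have
\[
\ip{c_j}{Bc_k}=\ip{c_{j-1}}{X^*BXc_{k-1}},\qquad\ip{c_0}{Bc_k}=\ip a{BXc_{k-1}}\to0 .
\]
Likewise $\ip{c_j}{Bc_0}\to0$, while $\ip{c_0}{Bc_0}=\ip a{Ba}$. As $X^*BX$ is regular, induction gives
\[
\ip{c_j}{Yc_k}-\mathbf 1_{j=k}\ip a{\Phi^k(\tr_nY)a}\to0 .
\]
Now write
\[
c=\sum_{k<m}(-1)^kc_k+(-1)^m(I+UX)^{-1}c_m .
\]
By Statement 1, the case $Y=I$ and \eqref{eq:decay}, the last term has squared norm $O(\rho_1^m)+o(1)$. Letting $n\to\infty$ and then $m\to\infty$ proves Statement 2.

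\underline{\textit{Step 5: sharpness.}}
Let $B=\sum_k\Phi^k(I)\ge I$. Then $\Phi(B)=B-I\le(1-\|B\|^{-1})B$, and so
\[
\Phi^k(I)\le\Phi^k(B)\le(1-\|B\|^{-1})^kB .
\]
If $\spr\Phi=\rho_0$, this forces $\|B\|\ge1/(1-\rho_0)$. Choose a unit vector $a$ with $\ip a{Ba}\ge\frac34\|B\|$, and apply Statement 2 with $Y=I$.
\end{proof}

\section{Proofs in Section \ref{sec:compare}}\label{app:compare}

Let $M=M(\kappa,T)$ be a regularity constant for $H_s^+$, $X_s$ and $R_sH_s^1R_s$. If an assertion involving $n_*$ failed, there would be a sequence of counterexamples with $n\to\infty$, and with $\mathfrak b\to0$ where the bias is restricted. It therefore suffices to argue along such sequences.

\subsection{Proof of Theorem \ref{thm:main}}

Apply Statement 1 of Proposition \ref{prop:rm} on a fixed, sufficiently fine grid of dates. Since $X_s$ is uniformly Lipschitz in $s$, the event
\[
\mathcal G=\big\{\sup\nolimits_s\|(I+UX_s)^{-1}\|\le2K(M,\rho_0)\big\}
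\]
has probability tending to one. On $\mathcal G$, the operator $\mathcal M_U^{-1}=R(I+UX)^{-1}$ obeys the same bound. The unique solution of \eqref{eq:nash} has components $c_\xi=Z_sa_\xi$, where $Z_s=(I+UX_s)^{-1}U$.

Statement 2 of the proposition holds along every sequence of dates and unit vectors, and the quantities in it are bounded on $\mathcal G$. Hence there are $\epsilon_n\to0$ such that, for all $s$ and all $u,u'\in\K_s^n$,
\begin{equation}\label{eq:uniform}
\begin{aligned}
\mathbf E\,\mathbf 1_{\mathcal G}|\ip{u'}{Z_su}|&\le\epsilon_n\|u\|\|u'\|,\\
\mathbf E\,\mathbf 1_{\mathcal G}|\ip{Z_su}{R_sH^1_sR_sZ_su}-\ip u{B_su}|&\le\epsilon_n\|u\|^2 .
\end{aligned}
\end{equation}
Take $u=a_\xi$ and $u'=b_\xi$, which do not depend on $U$, and integrate against $\mu$. Lemma \ref{lem:kernel} gives $\|a\|^2+\|b\|^2=O(\Lambda)$. By \eqref{eq:expand},
\[
\mathbf E\,\mathbf 1_{\mathcal G}|J_1^{\cN}-J_1^{\cH}-\mathcal V|=O(\epsilon_n\Lambda).
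\]
Markov's inequality proves Statement 1.

For Statement 2, choose $\rho_0\in(0,1)$ with $\frac1{2(1-\rho_0)}>K^2(1+M)^2$. The function $s\mapsto\spr\Phi_s$ is continuous and vanishes at $T$, so it equals $\rho_0$ at some $s<T$.

Suppose that $\|\mathcal M_U^{-1}\|\le K$. Test this bound on controls whose only nonzero components are $v_{s',1}=u$ for $s'\in[s,s+\delta]$, and let $\delta\downarrow0$. We obtain $\|u\|\le K\|(I+UX_s)R_s^{-1}u\|$ for every $u$. Hence
\[
\|c\|\le K(1+M)\|(I+UX_s)c\|\quad\text{for every }c .
\]
By Statement 3 of Proposition \ref{prop:rm}, this has probability tending to zero. \qed

\subsection{Proof of Theorem \ref{thm:mono}}

\underline{\textit{Step 1: a determinant formula.}}
Let $L$ be a loss with zero targets and kernel $H$. We claim that
\begin{equation}\label{eq:det}
\min_v\{\|v\|^2+L(v)\}=\log\det(I+H_0)+\int_0^T\Tr\big[(I+H_s)^{-1}\dot H_s\big]ds .
\end{equation}
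For $s\le t$, let $H_{s,t}$ be the compression of $H_s$ to $\K_t^n$. It is nonnegative with a continuous kernel, so it is of trace class. Put
\[
\mathsf r(s,t)=H(s;t,t)-H(s;t,\cdot)(I+H_{s,t})^{-1}H(s;\cdot,t).
\]
Minimizing each component in Statement 3 of Lemma \ref{lem:kernel} shows that the left side of \eqref{eq:det} is $\int_0^T\Tr\mathsf r(s,s)\,ds$.

Let $\mathsf F(s,t)=\log\det(I+H_{s,t})$. By Statement 2 of the lemma, $H_{s,t}$ is continuously differentiable in $s$ in trace norm, so
\[
\partial_s\mathsf F=\Tr[(I+H_{s,t})^{-1}\partial_sH_{s,t}] .
\]
The classical endpoint formula gives $\partial_t\mathsf F=-\Tr\mathsf r(s,t)$. Indeed, by a Schur complement, $\mathsf F(s,t)-\mathsf F(s,t+\delta)=\log\det(I+S_\delta)$, where $S_\delta\ge0$ has a continuous kernel $\mathsf r(s,t)+o(1)$ on $[t,t+\delta]^2$. Both partial derivatives are continuous up to the diagonal. Integrating along it and using $\mathsf F(T,T)=0$ proves \eqref{eq:det}.

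\underline{\textit{Step 2: monotonicity.}}
Put $L^0=(L^0_\alpha+L^0_\beta)/2$ and $\theta=(\theta_\alpha+\theta_\beta)/2$. Since $C=0$, the $x$-block of $k_{\mathbf x}$ is $\mathbf 1_{r\le t}e^{A(t-r)}D$. Thus the kernel $H^0$ does not depend on $s$.

Let $j(\lambda)$ be the value of $L_1$ at the minimizer of $\|v\|^2+\lambda(L^0+\theta L_1)$. Then $J_1^{\cH}-J_1^{\cP}=j(1)-j(2)$. Apply \eqref{eq:det} to $\lambda L^0+\nu L_1$ and take the right derivative in $\nu$ at $\lambda\theta$. By the envelope theorem, the left side gives $j(\lambda)$. With $G_s=(I+\lambda H_s^+)^{-1}$, we have
\[
G_s-\lambda\theta G_sH_s^1G_s=G_s(I+\lambda H_s^0)G_s,
\]
and therefore
\begin{equation}\label{eq:j}
j(\lambda)=\Tr(H_0^1G_0)+\int_0^T\Tr\big[\dot H_s^1\,G_s(I+\lambda H^0_s)G_s\big]ds .
\end{equation}

Fix $s$ and write $G=G_s$, $S=I-G$ and $N=\lambda H_s^0$. Using $\lambda\partial_\lambda G=-GS$, we compute
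\[
\lambda\partial_\lambda\big[G(I+N)G\big]=-G(2S+SN+NS-N)G=-G(2S+SNS-GNG)G .
\]
Since $0\le N\le\lambda H_s^+$, we have $GNG\le GS\le S$. So this derivative is nonpositive.

If the community values notice, then $\dot H^1_s\ge0$, first on plans that vanish near $s$ and then on all plans by density. The integral in \eqref{eq:j} is thus nonincreasing in $\lambda$, and
\[
j(1)-j(2)\ge\Tr\big[H_0^1\big((I+H_0^+)^{-1}-(I+2H_0^+)^{-1}\big)\big]\ge\Delta .
\]

\underline{\textit{Step 3: the converse.}}
If $L_\alpha=L_\beta$, then $X=0$ and $a=0$, so $v^{\cN}=v^{\cH}$ for every division. Suppose that no common loss as in Statement 2 exists. We show that the community values notice.

For a bounded operator $N\ge0$ on $\K_0^n$, with compressions $N_s$ to $\K_s^n$, put
\[
\mathsf j(N)=\Tr[H_0^1(I+N)^{-1}]+\int_0^T\Tr[\dot H_s^1(I+N_s)^{-1}]\,ds .
\]
Let $N=\sum_i\pi_i\pi_i^*$ be a finite sum with polynomials $\pi_i:[0,T]\to\R^n$. It is the kernel of the loss
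\[
\E\sum_i\Big(\int_0^T\pi_i^\top(v\,dt+dW)\Big)^2 .
\]
This is a terminal loss in the added states $dy_0=v\,dt+dW$ and $dy_l=y_{l-1}dt$, started at zero. By \eqref{eq:j} with $\theta=0$, our supposition gives $\mathsf j(2N)\le\mathsf j(N)$. Every bounded $N\ge0$ is a bounded strong limit of such operators, and $\mathsf j$ is continuous under these limits. So the inequality holds for all bounded $N\ge0$.

Fix $s_1<s_2$ and a unit vector $\phi$ whose support begins at $s_2$. Let $\psi=\delta^{-1/2}\mathbf 1_{[s_1,s_1+\delta]}e_1$, with $\delta<s_2-s_1$, and let $e=\delta\phi-\psi$. Let $\Pi$ project onto the orthogonal complement of $V=\operatorname{span}(\phi,\psi)$, and put
\[
N^{(m)}=2^m\Pi+2^{-m}ee^* .
\]
Repeated doubling gives $\mathsf j(4^mN^{(m)})\le\mathsf j(N^{(m)})$.

As $m\to\infty$, $(I+N_s^{(m)})^{-1}$ tends strongly to the projection onto $V\cap\K_s^n$. Likewise, $(I+4^mN_s^{(m)})^{-1}$ tends strongly to the projection onto $\R(\phi+\delta\psi)\cap\K_s^n$. Passing to the limit and integrating $\dot H_s^1$, we get
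\[
\frac{\ip{\phi+\delta\psi}{H^1_{s_1}(\phi+\delta\psi)}}{1+\delta^2}\le\ip\phi{H^1_{s_2}\phi}+\ip\psi{H^1_{s_1}\psi}.
\]
The last term is $O(\delta)$ because the kernel is bounded. Letting $\delta\downarrow0$ gives $\ip\phi{H^1_{s_1}\phi}\le\ip\phi{H^1_{s_2}\phi}$. Such $\phi$ are dense in the unit sphere of $\K_{s_2}^n$, so the community values notice. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

By \eqref{eq:expand} and Theorem \ref{thm:mono}, on $\mathcal G$ we have $J_1^{\cN}-J_1^{\cP}\ge\Delta-2\ip bc$. By Statement 3 of Lemma \ref{lem:kernel}, the initial components vanish and
\[
v^{\cH}_{s,j}+\delta_se_j=\mathsf g_se_j,\qquad\mathsf g_s=\delta_sI-R_sH^+(s;\cdot,s).
\]
Define the maps $\mathsf a_s=H_s^-\mathsf g_s$ and $\mathsf b_s=R_sH_s^1\mathsf g_s$ from $\R^n$ to $\K_s^n$. Then
\[
\ip bc=\int_0^T\Tr(\mathsf b_s^*Z_s\mathsf a_s)\,ds .
\]

The operator norm of $\mathsf a_s$ is $O(1)$. The matrices of the loss $L_1$ have rank at most $2n_1$. Thus \eqref{eq:H} writes $\mathsf b_s$ as an integral of uniformly bounded maps of rank at most $2n_1$, plus one more such map. Its trace norm is therefore $O(n_1)$.

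Evaluate the trace in a basis of right singular vectors of $\mathsf b_s$, and apply the first bound in \eqref{eq:uniform}. This gives $\mathbf E\,\mathbf 1_{\mathcal G}|\ip bc|=O(\epsilon_nn_1)$, and Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:uneven}}

Since $\|UX\|\le\varrho<1$, equation \eqref{eq:nash} is uniquely solvable for every division.

\underline{\textit{Step 1: the weights.}}
Fix $s$ and suppress it. For a complex operator $\Omega$ on $\K$ with $\|\Omega\|<1$, put
\[
N=(I+\Omega X)^{-1},\qquad\mathsf m=\tr_n(XN),\qquad\mathsf n=\tr_nN=I-\Omega\mathsf m .
\]
Since $\operatorname{Re}N\ge\frac12$, we have $\|\mathsf n^{-1}\|\le2$. Equation \eqref{eq:Omega} says that $\Omega$ is a fixed point of $\mathcal T(\Omega)=-\mathsf m\mathsf n^{-1}$.

Let $Y=XN-\mathsf m$, so that $\tr_nY=0$ and $N-\mathsf n=-\Omega Y$. Applying $\tr_n$ to $(XN)^*XN\le\varrho^2N^*N$ gives
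\[
\mathsf m^*\mathsf m+\tr_n(Y^*Y)\le\varrho^2\big(\mathsf n^*\mathsf n+\tr_n(Y^*\Omega^*\Omega Y)\big).
\]
Hence $\mathsf m^*\mathsf m\le\varrho^2\mathsf n^*\mathsf n$, that is, $\|\mathcal T(\Omega)\|\le\varrho$.

As in \cite{HRS}, we apply the Earle--Hamilton theorem \cite{EH}. It states that a holomorphic map from the open unit ball of a Banach space into the ball of radius $\varrho<1$ has a unique fixed point. The iterates of zero converge to it at a rate depending only on $\varrho$. Thus $\Omega$ exists uniquely, is real, and depends continuously on $X$. It is regular, with a constant depending only on $M$ and $\varrho$, because
\[
\mathsf m=\tr_n(X-XN\Omega X),\qquad\Omega=-\mathsf m-\mathsf m\mathsf n^{-1}\Omega\mathsf m .
\]

\underline{\textit{Step 2: recentering.}}
The operator $X'=(X+\Omega)N$ is regular and has $\tr_nX'=0$. Since $U$ commutes with $\Omega$ and $U^2=I$,
\[
I+UX'=(I+U\Omega)(I+UX)N .
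\]
So $\|(I+UX')^{-1}\|\le2(1-\varrho)^{-2}$ for every division. Choose $\rho_0<1$ with $\frac1{2(1-\rho_0)}>4(1-\varrho)^{-4}$, and put $\tilde\Phi(B)=\tr_n(X'^*BX')$.

We claim that $\spr\tilde\Phi\le\rho_0$ for all large $n$, uniformly in $s$. Otherwise, repeat the construction with $tX$ for $t\in[0,1]$. The spectral radius is continuous in $t$ and vanishes at $t=0$, so it equals $\rho_0$ for some $t$. Statement 3 of Proposition \ref{prop:rm} then contradicts the bound on the inverse.

\underline{\textit{Step 3: the cost.}}
The equation for $v^\Omega$ is the Nash equation with $\Omega$ in place of $U$, so $v^\Omega=v^{\cH}-RN\Omega a$. Put
\[
c'=(I+\Omega X)c-\Omega a,\qquad a'=a-X'\Omega a .
\]
Multiplying the equation in \eqref{eq:nash} by $I+U\Omega$ gives
\[
v^{\cN}=v^\Omega-RNc',\qquad(I+UX')c'=Ua' .
\]
Now expand $L_1$ around $v^\Omega$ as in \eqref{eq:expand}. The operators $N_s^*R_sH_s^1R_sN_s$ are regular, and Proposition \ref{prop:rm} applies to $X_s'$. The argument leading to and following \eqref{eq:uniform} therefore proves the theorem, with
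\begin{equation}\label{eq:VOmega}
\mathcal V^\Omega=\int\sum_{k\ge0}\ip{a'_\xi}{\tilde\Phi_s^k\big(\tr_n(N_s^*R_sH_s^1R_sN_s)\big)a'_\xi}\,\mu(d\xi)\ge0 .
\end{equation}
\qed

\end{appendices}
\end{document}
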